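# A DIRECT PROOF OF M-STATIONARITY FOR THE SECOND ORDER INEXACT LOG-EXPONENTIAL REGULARIZATION UNDER MPCC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Pang, Lv and Xue studied the log-exponential regularization of a mathematical program with complementarity constraints (MPCC) with twice continuously differentiable data. They proved that, as the smoothing parameter and the tolerance tend to zero, a limit of approximate second order stationary points is M-stationary if it satisfies MPCC-LICQ. We give a short direct proof under the same hypotheses. One convergent matrix supplies both the multipliers and a test direction. Along this direction, the second order condition multiplied by the smoothing parameter tends to the inequality $uv(u+v)\ge0$ for a biactive pair of multipliers. Together with $uv\ge0$, this is M-stationarity. The proof uses no argument by contradiction, no subsequence and no decay estimate for the exponential weights.

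**Key words:** *mathematical programs with complementarity constraints, log-exponential regularization, approximate second order conditions, M-stationarity*

**Mathematics Subject Classification:** *90C30, 90C33, 90C46*

## 1 Introduction

This paper concerns the mathematical program with complementarity constraints (MPCC)

$$
\min_z\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \min\{G(z),H(z)\}=0. \tag{1.1}
$$

The maps $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and $G,H:\mathbb R^n\to\mathbb R^m$ are of class $C^2$ throughout. A regularization method replaces (1.1) by smooth problems depending on a parameter $t>0$. Its analysis must determine which kind of stationarity survives as $t\to0$.

Second order conditions have long been used for this purpose under the constraint qualification MPCC-LICQ. Fukushima & Pang [3] applied them to a smoothing continuation method, and Scholtes [9] to his relaxation. For a modified relaxation, Lin & Fukushima [7] showed that a uniform lower bound on the reduced Hessians gives M-stationarity. Wang & Biegler [10] discuss results of this kind for a square-root smoothing. The log-exponential regularization with exact KKT points was studied by Yin & Zhang [12] and Li, Tan & Li [6].

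Kanzow & Schwartz [5] showed that inexact solution of the subproblems can weaken the convergence properties of a regularization. Approximate second order conditions still give M-stationarity under MPCC-LICQ for the elastic mode approach of Anitescu [2] and the augmented Lagrangian method analyzed by Andreani, Secchin & Silva [1]. The corresponding statement for the log-exponential regularization is the main theorem of Xu, Pang, Lv & Xue [11, Theorem 3.1].

Our aim is to simplify the proof of that theorem. The proof in [11], which is the only one we know, first bounds the multipliers by contradiction, using normalization, a subsequence and a case distinction. It then assumes that M-stationarity fails and chooses bounded solutions of a sequence of linear systems. Finally, it evaluates the constraint Hessians separately on four classes of indices to show that the curvature tends to $-\infty$. Two of these evaluations need a rate of decay for the exponential weights.

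We replace these steps by two observations.

1. A single convergent dual basis gives explicit formulas for both the multipliers and the test direction. Hence both converge, and neither needs a separate boundedness argument.
2. After multiplication by $t$, only one term of the second order condition survives in the limit. If the coefficients of the test direction are the multipliers themselves, that term is $u_jv_j(u_j+v_j)$. No rate of decay is needed, and no limit of the biactive weights has to be taken.

Two ingredients come from earlier work. Obtaining convergence of multipliers from a limit matrix of full rank is a standard device, used for MPCC in [9]. Testing curvature along a tangent direction that moves only one biactive pair goes back to [3, 9], and our direction is a scalar multiple of a solution of system (3.6) in [11]. The contribution here is to combine and scale these ingredients so that the theorem follows by passing to the limit.

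Section 2 contains the definitions, and section 3 proves the theorem. In section 4, we deduce its consequences for the stopping test used in [11]. Section 5 concludes. Only calculus and linear algebra are used.

As for notation, $\nabla g$ is the matrix with columns $\nabla g_i$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For vectors, $\min\{a,b\}$ and $a\cdot b$ are taken componentwise. The least eigenvalue of a symmetric matrix $K$ is $\lambda_{\min}(K)$.

## 2 The Inexact Log-exponential Regularization for MPCC

For a feasible point $z^*$ of (1.1), put

$$
\begin{aligned}
\mathcal I_g&=\{i\mid g_i(z^*)=0\}, & \mathcal I_{00}&=\{i\mid G_i(z^*)=H_i(z^*)=0\},\\
\mathcal I_{0+}&=\{i\mid G_i(z^*)=0<H_i(z^*)\}, & \mathcal I_{+0}&=\{i\mid H_i(z^*)=0<G_i(z^*)\}.
\end{aligned}
$$

The indices in $\mathcal I_{00}$ are called biactive. The next three definitions are standard; see [8, 9, 11].

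**Definition 2.1.** A feasible point $z^*$ is *weakly stationary* if some $(\lambda,\mu,u,v)\in\mathbb R^p_+\times\mathbb R^q\times\mathbb R^m\times\mathbb R^m$ satisfies

$$
\nabla f(z^*)+\nabla g(z^*)\lambda+\nabla h(z^*)\mu-\nabla G(z^*)u-\nabla H(z^*)v=0, \tag{2.1}
$$

$$
\lambda_i=0\ \ (i\notin\mathcal I_g),\qquad u_i=0\ \ (i\in\mathcal I_{+0}),\qquad v_i=0\ \ (i\in\mathcal I_{0+}). \tag{2.2}
$$

It is *M-stationary* if these multipliers can be chosen so that, for each $i\in\mathcal I_{00}$, either $u_iv_i=0$ or $u_i,v_i>0$. It is *S-stationary* if they can be chosen so that $u_i,v_i\ge0$ for each $i\in\mathcal I_{00}$.

**Definition 2.2.** A feasible point $z^*$ satisfies *MPCC-LICQ* if the following vectors, evaluated at $z^*$, are linearly independent:

$$
\nabla g_i\ (i\in\mathcal I_g),\quad \nabla h_i\ (1\le i\le q),\quad \nabla G_i\ (i\in\mathcal I_{0+}\cup\mathcal I_{00}),\quad \nabla H_i\ (i\in\mathcal I_{+0}\cup\mathcal I_{00}).
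$$

**Definition 2.3.** A weakly stationary point satisfies *upper level strict complementarity* (ULSC) if it has multipliers with $u_iv_i\ne0$ for each $i\in\mathcal I_{00}$.

For $t>0$, the regularized problem $NLP(t)$ of [12, 6, 11] is

$$
\min_z\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \Phi(z;t)=0,
$$

where $\Phi$ has the components

$$
\phi_i(z;t)=-t\ln\big(e^{-G_i(z)/t}+e^{-H_i(z)/t}\big),\qquad i=1,\dots,m.
$$

Its Lagrangian is $L=f+\lambda^Tg+\mu^Th-\delta^T\Phi$. A sum of two positive numbers lies between the larger one and twice the larger one, so

$$
0\le\min\{G_i(z),H_i(z)\}-\phi_i(z;t)\le t\ln2. \tag{2.3}
$$

Define

$$
a_i=\frac1{1+e^{(G_i-H_i)/t}}\in(0,1),\qquad b_i=1-a_i,\qquad w_i=\nabla G_i-\nabla H_i.
$$

Then $\nabla a_i=-t^{-1}a_ib_iw_i$, and differentiation of $\phi_i$ in $z$ gives

$$
\nabla\phi_i=a_i\nabla G_i+b_i\nabla H_i,\qquad
\nabla^2\phi_i=a_i\nabla^2G_i+b_i\nabla^2H_i-\frac{a_ib_i}{t}\,w_iw_i^T. \tag{2.4}
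$$

If $z\to z^*$ and $t\searrow0$, the formula for $a_i$ shows that

$$
(a_i,b_i)\to(1,0)\ \ (i\in\mathcal I_{0+}),\qquad (a_i,b_i)\to(0,1)\ \ (i\in\mathcal I_{+0}). \tag{2.5}
$$

**Definition 2.4** ([11])**.** Let $z^k\to z^*$ and $t_k,\varepsilon_k>0$. Given multipliers $(\lambda^k,\mu^k,\delta^k)$, write $\nabla L_k$ and $\nabla^2L_k$ for the $z$-derivatives of $L$ at $(z^k,\lambda^k,\mu^k,\delta^k)$ with $t=t_k$. The point $z^k$ is an *approximate second order stationary point* of $NLP(t_k)$ with tolerance $\varepsilon_k$ if, for some multipliers,

$$
\begin{gathered}
\|\nabla L_k\|_\infty\le\varepsilon_k,\qquad \|h(z^k)\|_\infty\le\varepsilon_k,\qquad \|\Phi(z^k;t_k)\|_\infty\le\varepsilon_k,\\
g_i(z^k)\le\varepsilon_k,\qquad \lambda_i^k\ge-\varepsilon_k,\qquad |\lambda_i^kg_i(z^k)|\le\varepsilon_k\qquad(1\le i\le p),
\end{gathered} \tag{2.6}
$$

and

$$
d^T\nabla^2L_k\,d\ge-\varepsilon_k\|d\|^2\qquad\text{for all }d\in T_k, \tag{2.7}
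$$

where

$$
T_k=\{d\mid \nabla g_i(z^k)^Td=0\ (i\in\mathcal I_g),\ \ \nabla h(z^k)^Td=0,\ \ \nabla\Phi(z^k;t_k)^Td=0\}.
$$

As in [11], the set $\mathcal I_g$ in $T_k$ is the active set at the limit $z^*$.

## 3 Convergence Results

The following is [11, Theorem 3.1], with the convergence of the multipliers added to the conclusion.

**Theorem 3.1.** *Suppose that $t_k\searrow0$, $\varepsilon_k\searrow0$ and $z^k\to z^*$, where $z^k$ is an approximate second order stationary point of $NLP(t_k)$ with tolerance $\varepsilon_k$. Then $z^*$ is feasible. If $z^*$ satisfies MPCC-LICQ, then $(\lambda^k,\mu^k,\delta^k)$ converges and $z^*$ is M-stationary. If $z^*$ also satisfies ULSC, then it is S-stationary.*

*Proof.* Functions written without an argument are evaluated at $(z^k;t_k)$. By (2.3) and (2.6), $z^*$ is feasible and

$$
\nabla L_k\to0,\qquad \liminf_k\lambda_i^k\ge0\ \ (i\in\mathcal I_g),\qquad \lambda_i^k\to0\ \ (i\notin\mathcal I_g). \tag{3.1}
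$$

For $i\in\mathcal I_{00}$, put $u_i^k=\delta_i^ka_i$ and $v_i^k=\delta_i^kb_i$. Then $\delta_i^k=u_i^k+v_i^k$ and $\delta_i^k\nabla\phi_i=u_i^k\nabla G_i+v_i^k\nabla H_i$. Define a matrix $B_k$ and a vector $y^k$ as follows.

| Indices | $i\in\mathcal I_g$ | $1\le i\le q$ | $i\in\mathcal I_{0+}\cup\mathcal I_{+0}$ | $i\in\mathcal I_{00}$ |
|---|---|---|---|---|
| Columns of $B_k$ | $-\nabla g_i$ | $-\nabla h_i$ | $\nabla\phi_i$ | $\nabla G_i,\ \nabla H_i$ |
| Entries of $y^k$ | $\lambda_i^k$ | $\mu_i^k$ | $\delta_i^k$ | $u_i^k,\ v_i^k$ |

By (3.1), $B_ky^k\to\nabla f(z^*)$. By (2.4) and (2.5), $B_k$ tends to a matrix $B$ whose columns are, up to sign, the independent vectors of Definition 2.2. Hence

$$
D_k=B_k(B_k^TB_k)^{-1}
$$

exists for large $k$, converges, and satisfies $D_k^TB_k=I$. It follows that $y^k=D_k^T(B_ky^k)$ converges to the unique solution of $By=\nabla f(z^*)$. In particular, $(\lambda^k,\mu^k,\delta^k)$ converges. The equation $By=\nabla f(z^*)$ is (2.1) with the zero multipliers (2.2) omitted, and $\lambda\ge0$ by (3.1). Thus $z^*$ is weakly stationary, with unique multipliers $(\lambda,\mu,u,v)$.

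Fix $j\in\mathcal I_{00}$. Let $d_G^k$ and $d_H^k$ be the columns of $D_k$ in the positions of $\nabla G_j$ and $\nabla H_j$, and consider the convergent sequence

$$
d^k=v_j^k\,d_G^k-u_j^k\,d_H^k.
$$

We have $\nabla G_j^Td^k=v_j^k$ and $\nabla H_j^Td^k=-u_j^k$, and $d^k$ is orthogonal to all other columns of $B_k$. Since $\nabla\phi_j^Td^k=a_jv_j^k-b_ju_j^k=0$, this gives $d^k\in T_k$. Multiply (2.7) by $t_k$. The multipliers and the Hessians of $f,g,h,G,H$ are bounded along the sequence, so (2.4) yields

$$
-t_k\varepsilon_k\|d^k\|^2\ \le\ t_k\,(d^k)^T\nabla^2L_k\,d^k\ =\ O(t_k)+\sum_{i=1}^m\delta_i^ka_ib_i\,(w_i^Td^k)^2. \tag{3.2}
$$

Each term with $i\ne j$ tends to zero, because $a_ib_i\to0$ for $i\notin\mathcal I_{00}$ and $w_i^Td^k=0$ for $i\in\mathcal I_{00}\setminus\{j\}$. Since $w_j^Td^k=u_j^k+v_j^k=\delta_j^k$, the remaining term is $(\delta_j^k)^3a_jb_j=u_j^kv_j^k(u_j^k+v_j^k)$. Passing to the limit in (3.2) and in $u_j^kv_j^k=(\delta_j^k)^2a_jb_j\ge0$, we obtain

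$$
u_jv_j(u_j+v_j)\ge0,\qquad u_jv_j\ge0. \tag{3.3}
$$

If $u_jv_j\ne0$, then $u_j$ and $v_j$ have the same sign by the second inequality, and this sign is positive by the first. Hence $z^*$ is M-stationary. Under ULSC, $u_jv_j\ne0$ for every $j\in\mathcal I_{00}$, so $z^*$ is S-stationary. $\square$

**Remark 3.1.** The proof uses (2.6) only through the feasibility of $z^*$ and (3.1). It uses (2.7) only for large $k$, and the tolerance there may be replaced by any $\eta_k\ge0$ with $t_k\eta_k\to0$. A bounded $\eta_k$ corresponds to the hypothesis used in [7]. The scale $1/t_k$ is also visible in [11, (3.11)].

The next example shows that $t_k\eta_k\to0$ cannot be relaxed to $t_k\eta_k\le\kappa$ for any $\kappa>0$.

**Example 3.2.** Consider

$$
\min_z\ -\kappa(z_1+z_2)\quad\text{s.t.}\quad\min\{z_1,z_2\}=0.
$$

The point $z^k=(t_k\ln2,\,t_k\ln2)$ is an exact KKT point of $NLP(t_k)$, with $a_1=b_1=\frac12$ and $\delta^k=-2\kappa$. By (2.4),

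$$
\nabla^2L_k=-\frac{\kappa}{2t_k}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
$$

so (2.7) holds with tolerance $\eta_k=\kappa/t_k$. The limit $z^*=0$ satisfies MPCC-LICQ. Its multipliers are $u=v=-\kappa$, so it is not M-stationary.

## 4 The Stopping Test of the Second Order Stabilized SQP Method

This section is not needed for Theorem 3.1. It shows that the same proof gives [11, Theorems 4.4 and 4.5], for which [11] bounds the multipliers a second time.

Algorithm 1 of [11] adapts the stabilized SQP method of Gill, Kungurtsev & Robinson [4]. It introduces slack variables $s\in\mathbb R^p$ and the constraint map

$$
c(z,s;t)=\big(h(z),\ \Phi(z;t),\ g(z)+s\big),
$$

whose multiplier in our notation is $(-\mu,\delta,-\lambda)$. Fix $\gamma,\bar\epsilon\in(0,1)$ and $\theta>0$. For an iterate $(z,s,\lambda,\mu,\delta)$ and a penalty parameter $\rho>0$, put

$$
r=\big\|\big(c,\ \nabla_zL,\ s\cdot\lambda,\ \min\{s,\lambda\}\big)\big\|,\qquad
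\mathcal A=\big\{i\mid s_i\le\min\{\bar\epsilon,\max\{\rho,r^\gamma\}\}\big\}.
$$

Let $K$ be obtained from

$$
\begin{pmatrix}\nabla_z^2L&0\\0&0\end{pmatrix}+\frac1\rho\,\nabla c\,\nabla c^T
$$

by deleting the rows and columns of the variables $s_i$ with $i\in\mathcal A$. Here $\nabla c$ is taken with respect to $(z,s)$.

Step 1 of the algorithm computes a number $\xi\ge0$ with $\lambda_{\min}(K)\ge-\xi/\theta$. The stopping test [11, (4.27)] requires $r,\rho,\xi\le\varepsilon$. Thus an iterate that passes the test satisfies

$$
r\le\varepsilon,\qquad \rho\le\varepsilon,\qquad \lambda_{\min}(K)\ge-\varepsilon/\theta. \tag{4.1}
$$

**Theorem 4.1.** *Let $t_k\searrow0$ and $\varepsilon_k\searrow0$, and let $(z^k,s^k,\lambda^k,\mu^k,\delta^k,\rho_k)$ satisfy (4.1) with $(t,\varepsilon)=(t_k,\varepsilon_k)$. If $z^k\to z^*$, then $z^*$ is feasible. If moreover $z^*$ satisfies MPCC-LICQ, then the following hold.*

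1. *The multipliers converge and $z^*$ is M-stationary. Under ULSC, it is S-stationary.*
2. *For some constant $C$ and all large $k$, the point $z^k$ is an approximate second order stationary point of $NLP(t_k)$ with tolerance $C\varepsilon_k$.*

*Proof.* The bound $r_k\le\varepsilon_k$ gives the first line of (2.6), together with

$$
s^k\to-g(z^*),\qquad |\min\{s_i^k,\lambda_i^k\}|\le\varepsilon_k\quad(1\le i\le p).
$$

In particular $s_i^k,\lambda_i^k\ge-\varepsilon_k$, and $\lambda_i^k\to0$ whenever $g_i(z^*)<0$. With (2.3), this shows that $z^*$ is feasible and that (3.1) holds.

The threshold defining $\mathcal A_k$ tends to zero, so $\mathcal A_k\subseteq\mathcal I_g$ for large $k$. For such $k$ and $d\in T_k$, put $\hat d=(d,-\nabla g(z^k)^Td)$. Then $\nabla c^T\hat d=0$, and the slack components of $\hat d$ indexed by $\mathcal A_k$ vanish. Hence (4.1) gives

$$
d^T\nabla^2L_k\,d\ \ge\ -\frac{\varepsilon_k}{\theta}\|\hat d\|^2\ \ge\ -\frac{\varepsilon_k}{\theta}\big(1+\|\nabla g(z^k)\|^2\big)\|d\|^2. \tag{4.2}
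$$

Assertion 1 follows from Theorem 3.1 and Remark 3.1.

Finally, writing $g_i=(g_i+s_i)-s_i$ gives

$$
g_i(z^k)\le2\varepsilon_k,\qquad |\lambda_i^kg_i(z^k)|\le(|\lambda_i^k|+1)\varepsilon_k.
$$

Since $\lambda^k$ converges, these bounds and (4.2) prove assertion 2. $\square$

If the algorithm passes the test infinitely often, Theorem 4.1 applies to each convergent subsequence of the iterates that pass it.

## 5 Conclusion

Under MPCC-LICQ, the M-stationarity theorem of [11] follows from one convergent dual basis and one passage to the limit. The first order conditions give $u_jv_j\ge0$ for each biactive index, and the rescaled second order condition gives $u_jv_j(u_j+v_j)\ge0$. The same argument shows that the multipliers converge, permits a second order tolerance $o(1/t_k)$, and covers the stopping test of the stabilized SQP method.
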